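\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage}
\usepackage{natbib}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Integral Dark Pool Allocation against Arbitrary Routing Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We strengthen the benchmark of the adversarial dark pool problem from a fixed list of venues to a team of arbitrary routing policies, one for each share. With $K$ venues, orders of at most $V$ shares and any class of $N$ policies, integral allocations achieve regret $\Ot(\sqrt{V(V+K)T\ln N})$ with high probability against an adaptive adversary. This rate is minimax optimal up to logarithmic factors. The bound extends to any prior on the policies and shrinks when few shares can be executed. Its simplest case improves the $T^{2/3}$ bounds of \citet{abd} to the order of their lower bound. In contrast, competing with fractional mixtures of policies can force regret $\Omega(T^{2/3})$. For lists that change over time, we attain the optimal rate, up to logarithmic factors, in polynomial time.
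\end{abstract}

\section{Introduction}

A trader with a large order can split it among $K$ \emph{dark pools}. Each pool executes as much of its part as its hidden liquidity allows and reports the amount executed. The feedback is censored, since a complete fill does not say how much more could have been traded.

\citet{abd} analyzed $T$ rounds of this problem when an adversary chooses the liquidities and the order sizes, which are at most $V$. Their benchmark is the best fixed list of $V$ venues, whose $v$th entry receives the $v$th share of every order. With fractional allocations they obtain regret $O(V\sqrt{T\ln K})$. With integral allocations they state an expected regret of $O((VTK)^{2/3}(\ln K)^{1/3})$ against oblivious adversaries, a high probability bound of $\Ot(V^2(TK)^{2/3})$ against adaptive ones, and a lower bound of $\Omega(\sqrt{TV(K+V\ln K)})$.

A fixed list is a weak benchmark when the best venues depend on the stock, the size of the order or the date. We therefore let each share of the benchmark follow its own \emph{routing policy}, taken from an arbitrary class with an arbitrary prior. Suppose that these $V$ policies have total description length at most $C$ and together execute at most $G\le VT$ shares. Our main result, Theorem~\ref{thm:main}, gives integral allocations with regret
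\[
\Ot\left(\sqrt{(C+V)(G+KT)}\right)
\]
with high probability against an adaptive adversary. Here $\Ot$ hides logarithmic factors in $K$, $V$, $T$ and the inverse failure probability. Fixed lists have $C=V\ln K$. Other priors cover side information, lists that change over time, and arbitrary rules for splitting an order according to its size.

No improvement to the gradient estimates can give this result. A bound on linearized regret also applies to fractional mixtures of policies, and we prove that these can force regret $\Omega(T^{2/3})$ even when $C=O(\ln T)$. Our algorithm instead keeps the kink of the reward function. We split the kink into bounded nonnegative pieces along a binary tree on the shares, and regularize the joint distribution of the policies at every node of the tree.

Section~\ref{sec:setup} defines the problem and reviews earlier work. Section~\ref{sec:main} proves the main theorem and two lower bounds. The general algorithm takes time exponential in $V$, so Section~\ref{sec:eff} gives a polynomial time algorithm for fixed and changing lists.

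\section{Setup and Related Work}
\label{sec:setup}

Write $[m]=\{1,\dots,m\}$ and let $K\ge2$. The learner is given a finite set $\cH$ of policies and a prior $\pi$ on $\cH$ with full support. In round $t$ the adversary, who knows the earlier allocations, chooses a volume $V^t\in[V]$, a recommended venue $h(t)\in[K]$ for each $h\in\cH$, and nonnegative integer liquidities $s_1^t,\dots,s_K^t$. The learner sees the volume and the recommendations. It chooses nonnegative integers $u_i^t$ with $\sum_iu_i^t\le V^t$ and observes $\min(u_i^t,s_i^t)$ for every $i$. The reward of an allocation $n$ is $r_t(n)=\sum_i\min(n_i,s_i^t)$.

A \emph{team} $\h=(h_1,\dots,h_V)\in\cH^V$ sends share $v$ to venue $h_v(t)$, so its allocation is
\[
n_i^t(\h)=\sum_{v=1}^{V^t}\ind(h_v(t)=i).
\]
Its description length, its executed volume and the regret against it are
\[
C(\h)=\sum_{v=1}^V\ln\frac1{\pi(h_v)},\qquad
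G(\h)=\sum_{t=1}^Tr_t(n^t(\h)),\qquad
R_T(\h)=G(\h)-\sum_{t=1}^Tr_t(u^t).
\]
If $\cH$ consists of the $K$ constant policies, then teams are fixed lists and $\max_\h R_T(\h)$ is the regret of \citet{abd}. We write $\E_t$ for expectation given the past and the adversary's choices in round $t$, and set $L=1+\lceil\log_2V\rceil$.

The learning problem was introduced by \citet{gknv} for iid liquidities. Other stochastic formulations appear in \citet{llp} and \citet{bernasconi}. \citet{lmn} obtain $\sqrt T$ regret for the related adversarial newsvendor problem with censored demand. For $V=1$ our problem is the bandit problem with expert advice, and the counterparts of our two algorithms are Exp4 and Exp3.S \citep{acfs}.

Treating each pair of a venue and a depth as an arm gives a semi-bandit problem with $KV$ arms. For constant volumes and fixed lists, the results of \citet{abl} then give expected regret $O(V\sqrt{KT})$ against an oblivious adversary. In general, exponential weights over teams, in the manner of \citet{krs}, gives $O(V\sqrt{KCT})$. The exponent $1/2$ by itself is thus within reach of standard tools. However, the last bound exceeds ours by a factor of $\sqrt{V\min(K,V)}$, up to logarithms.

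We borrow several techniques. Rounding to adjacent integers comes from \citet{abd}, and we implement it with the sampler of \citet{srinivasan}. Our estimates use implicit exploration \citep{knvm,neu}. The change of measure in Lemma~\ref{lem:key} is of the kind used in PAC-Bayesian analysis \citep{seldin}. Sums of entropies at several scales have served as regularizers in other problems \citep{bcllm,asadi}. Section~\ref{sec:eff} builds on entropic updates over matchings \citep{helmbold} and on the tracking analysis of \citet{herbster}.

\section{Optimal algorithm for arbitrary policies}
\label{sec:main}

\subsection{Rounding and reward estimates}
\label{sec:round}

We drop the index $t$ when discussing a single round. Both of our algorithms compute a fractional allocation $y\ge0$ with $\sum_iy_i=V^t$. Put $f_i=\lfloor y_i\rfloor$ and $d_i=y_i-f_i$. Since $\sum_id_i$ is an integer, the linear time procedure of \citet{srinivasan} samples $\xi\in\{0,1\}^K$ with $\sum_i\xi_i=\sum_id_i$, with $\E_t\xi_i=d_i$, and with
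\[
\E_t\prod_{i\in A}\xi_i\le\prod_{i\in A}d_i,\qquad
\E_t\prod_{i\in A}(1-\xi_i)\le\prod_{i\in A}(1-d_i)
\qquad\text{for all }A\subseteq[K].
\]
We play $u=f+\xi$. Write $e^{\theta\xi_i}$ as $1+(e^\theta-1)\xi_i$ for $\theta\ge0$, and as $e^\theta+(1-e^\theta)(1-\xi_i)$ for $\theta\le0$. Expanding the product shows that
\begin{equation}
\E_t\exp\Big(\sum_i\theta_i\xi_i\Big)\le\prod_i\E_te^{\theta_i\xi_i}
\qquad\text{if all }\theta_i\ge0\text{ or all }\theta_i\le0.
\label{eq:neg}
\end{equation}

Fix a learning rate $\eta\in(0,1]$ and define
\[
\alpha_i=\ind(s_i\ge f_i),\qquad \chi_i=\ind(s_i=f_i),\qquad
\gamma_i=\eta(f_i+1),\qquad \beta_i=\frac{\xi_i\chi_i}{d_i+\gamma_i}.
\]
The feedback always reveals $\alpha_i$, and it reveals $\chi_i$ when $\xi_i=1$. Hence the learner knows $\beta_i$. We use the following surrogate reward and its estimate:
\[
F(n)=\sum_i\big[\alpha_in_i-\chi_i(n_i-f_i)^+\big],\qquad
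\hat F(n)=\sum_i\big[\alpha_in_i-\beta_i(n_i-f_i)^+\big].
\]
The analysis also uses two quantities that do not depend on $\xi$:
\[
\kappa_i=\frac{\chi_id_i}{d_i+2\gamma_i},\qquad \Lambda=\sum_i\alpha_i(f_i+1).
\]
Note that $0\le\kappa_i\le\chi_i\le\alpha_i$.

\begin{lemma}
\label{lem:sur}
Every allocation $n$ satisfies $r(n)-r(u)\le F(n)-F(u)$. Also, $\Lambda\le r(u)+K$.
\end{lemma}
\begin{proof}
Compare the contributions of venue $i$ to the two sides. If $s_i<f_i$, they are $\min(n_i,s_i)-s_i\le0$ and $0$. If $s_i=f_i$, they are equal. If $s_i>f_i$, then $s_i\ge u_i$, and they are $\min(n_i,s_i)-u_i$ and $n_i-u_i$. The second claim follows from $\alpha_if_i\le\min(u_i,s_i)$.
\end{proof}

\begin{lemma}
\label{lem:mgf}
Let $x_i\in[0,f_i+1]$ and $b_i\in[0,\alpha_i]$ be determined before $\xi$ is drawn. Then $\E_te^X\le1$ when $X$ is any of
\[
\text{(a) }\ \eta\sum_i(\beta_i-\chi_i)x_i,\qquad
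\text{(b) }\ \eta\sum_i(\kappa_i-\beta_i)x_i,\qquad
\text{(c) }\ \eta\sum_ib_i(d_i-\xi_i)-\frac{\eta^2\Lambda}8.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:neg} we may treat each venue separately. Part (c) then follows from Hoeffding's lemma and $\sum_ib_i^2\le\Lambda$. In (a) and (b), only venues with $\chi_i=1$ and $d_i>0$ need an argument. Let $z=\eta x_i\le\gamma_i$. The inequality $e^a-1\le a/(1-a)$ for $0\le a<1$ gives
\[
\E_te^{z\beta_i}\le1+\frac{d_iz}{d_i+\gamma_i-z}\le1+z\le e^z.
\]
The inequality $1-e^{-a}\ge a/(1+a)$ for $a\ge0$ gives
\[
\E_te^{-z\beta_i}\le1-\frac{d_iz}{d_i+\gamma_i+z}\le1-\kappa_iz\le e^{-\kappa_iz}.\qedhere
\]
\end{proof}

\subsection{Algorithm and upper bound}

We would like to apply Lemma~\ref{lem:mgf} to the excess $(n_i(\h)-f_i)^+$ of a team. The excess can be of order $V$ even when $f_i$ is small, so we first cut it into pieces.

Let $\cS$ be the family of subsets of $[V]$ obtained by starting from $[V]$ and repeatedly splitting each set into two nearly equal parts, down to singletons. This is a binary tree with $2V-1$ nodes, and each share belongs to at most $L$ of them. For $S\in\cS$, let $n_{S,i}(\h)$ count the shares $v\in S$ with $v\le V^t$ and $h_v(t)=i$. Define
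\[
x_{S,i}(\h)=(n_{S,i}(\h)-f_i)^+-\sum_{S'\text{ child of }S}(n_{S',i}(\h)-f_i)^+.
\]

\begin{lemma}
\label{lem:tree}
The function $x_{S,i}$ depends only on $(h_v)_{v\in S}$ and takes values in $[0,f_i+1]$. Moreover, $\sum_{S\in\cS}x_{S,i}(\h)=(n_i(\h)-f_i)^+$.
\end{lemma}
\begin{proof}
The first claim is immediate, and the sum telescopes. At a leaf, $x_{S,i}\in\{0,1\}$. At a node whose children have counts $a$ and $b$,
\[
x_{S,i}=\min(a,f_i)+\min(b,f_i)-\min(a+b,f_i)\in[0,f_i].\qedhere
\]
\end{proof}

The algorithm keeps a distribution $\mu$ over teams. Let $\mu_S$ be its marginal on the shares in $S$, and $\mu_v$ its marginal on share $v$. We measure changes of distribution by
\[
D(\nu,\mu)=\sum_{S\in\cS}\KL(\nu_S\|\mu_S)+\sum_{v=1}^V\KL(\nu_v\|\mu_v).
\]
This is the Bregman divergence of the corresponding sum of negative entropies. The first sum will control the estimation noise, and the second will control the movement of the mean allocation.

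\begin{algorithm}[htb]
\begin{algorithmic}
\STATE \textbf{Input:} prior $\pi$ and learning rate $\eta\in(0,1]$.
\STATE Let $\mu^1=\pi^{\otimes V}$.
\FOR{$t=1,\dots,T$}
\STATE Observe $V^t$ and the recommendations, and compute $y^t=\E_{\h\sim\mu^t}\,n^t(\h)$.
\STATE Round $y^t$ as in Section~\ref{sec:round}, play the result $u^t$, and form $\hat F_t$.
\STATE Let $\mu^{t+1}$ maximize $\eta\,\E_{\h\sim\nu}\hat F_t(n^t(\h))-D(\nu,\mu^t)$ over distributions $\nu$ on $\cH^V$.
\ENDFOR
\end{algorithmic}
\caption{Mirror ascent over teams}
\label{alg:main}
\end{algorithm}

Every $\mu^t$ has full support. Indeed, on moving from a distribution without full support toward $\mu^t$, the root term of $D$ has derivative $-\infty$. The other terms are convex and finite, so their derivatives are bounded above.

The next lemma is the main step. It accounts for the noise while the kink is still present, and linearizes only afterwards, when all coefficients lie in $[0,1]$.

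\begin{lemma}
\label{lem:key}
Fix a round, write $\mu=\mu^t$, and let
\[
W_S=\ln\E_{\h\sim\mu}\exp\Big(\eta\sum_i(\kappa_i-\beta_i)x_{S,i}(\h)\Big).
\]
Then $\E_te^{W_S}\le1$. For every outcome of $\xi$ and every distribution $\nu$ over teams,
\[
\eta\,\E_{\h\sim\nu}\hat F(n(\h))\le\eta F(y)+D(\nu,\mu)+\sum_{S\in\cS}W_S+e\eta^2\Lambda.
\]
\end{lemma}
\begin{proof}
The first claim follows from Lemmas~\ref{lem:mgf}(b) and~\ref{lem:tree} by averaging over $\h\sim\mu$. For the second, we use the Donsker--Varadhan inequality $\E_\nu\phi\le\KL(\nu\|\mu)+\ln\E_\mu e^\phi$. Applied to the marginals on $S$, it gives
\[
\eta\sum_i(\kappa_i-\beta_i)\E_\nu x_{S,i}\le\KL(\nu_S\|\mu_S)+W_S.
\]
Put $y'=\E_\nu n(\h)$. Summing over $S$ and using Lemma~\ref{lem:tree},
\begin{equation}
\eta\,\E_\nu\hat F\le\eta\sum_i\big[\alpha_iy_i'-\kappa_i\E_\nu(n_i-f_i)^+\big]+\sum_S\big[\KL(\nu_S\|\mu_S)+W_S\big].
\label{eq:dv}
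\end{equation}
We have $\kappa_i\ge0$ and $\E_\nu(n_i-f_i)^+\ge y_i'-f_i=d_i+(y_i'-y_i)$. With $g_i=\alpha_i-\kappa_i\in[0,\alpha_i]$, the sum over $i$ in \eqref{eq:dv} is therefore at most
\[
F(y)+\sum_i(\chi_i-\kappa_i)d_i+\sum_ig_i(y_i'-y_i).
\]
The middle term is at most $\sum_i2\chi_i\gamma_i\le2\eta\Lambda$.

For the last term, apply the Donsker--Varadhan inequality to each share $v\le V^t$. Since $e^a\le1+a+(e-2)a^2$ on $[0,1]$ and $g_i^2\le g_i$,
\[
\eta\,\E_\nu g_{h_v(t)}\le\KL(\nu_v\|\mu_v)+\big(\eta+(e-2)\eta^2\big)\E_\mu g_{h_v(t)}.
\]
Sum over $v\le V^t$ and use $\sum_ig_iy_i\le\Lambda$ to get
\[
\eta\sum_ig_i(y_i'-y_i)\le\sum_v\KL(\nu_v\|\mu_v)+(e-2)\eta^2\Lambda.
\]
Substituting these bounds in \eqref{eq:dv} proves the lemma.
\end{proof}

\begin{theorem}
\label{thm:main}
Let $\eta\in(0,1]$ and $\delta\in(0,1)$. Against any adaptive adversary, with probability at least $1-\delta$, Algorithm~\ref{alg:main} satisfies
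\[
R_T(\h)\le\frac{(2L+1)C(\h)+4V\ln(1/\delta)}\eta+3\eta\big(G(\h)+KT\big)
\]
simultaneously for all teams $\h\in\cH^V$.
\end{theorem}
\begin{proof}
Write $n^t=n^t(\h)$. By Lemma~\ref{lem:sur},
\[
R_T(\h)\le\sum_t\big[F_t(n^t)-\hat F_t(n^t)\big]+\sum_t\big[\hat F_t(n^t)-F_t(y^t)\big]+\sum_t\big[F_t(y^t)-F_t(u^t)\big].
\]
We bound the three sums using random variables that do not depend on $\h$.

For the first sum, define
\[
U_S=\ln\E_{\h'\sim\pi^{\otimes V}}\exp\Big(\eta\sum_t\sum_i(\beta_i^t-\chi_i^t)x_{S,i}^t(\h')\Big).
\]
Applying Lemma~\ref{lem:mgf}(a) round by round gives $\E e^{U_S}\le1$. Keeping only the teams $\h'$ that agree with $\h$ on $S$ shows that
\[
\eta\sum_t\sum_i(\beta_i^t-\chi_i^t)x_{S,i}^t(\h)\le U_S+\sum_{v\in S}\ln\frac1{\pi(h_v)}.
\]
Summing over $S$ and using Lemma~\ref{lem:tree},
\begin{equation}
\eta\sum_t\big[F_t(n^t)-\hat F_t(n^t)\big]\le L\,C(\h)+\sum_SU_S.
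\label{eq:one}
\end{equation}

For the second sum, let $\rho$ be the point mass at $\h$. First-order optimality of $\mu^{t+1}$ and the three-point identity for Bregman divergences give
\[
\eta\big[\hat F_t(n^t)-\E_{\mu^{t+1}}\hat F_t\big]\le D(\rho,\mu^t)-D(\rho,\mu^{t+1})-D(\mu^{t+1},\mu^t).
\]
Add Lemma~\ref{lem:key} with $\nu=\mu^{t+1}$ and sum over $t$. Since $D(\rho,\mu^1)\le(L+1)C(\h)$,
\begin{equation}
\eta\sum_t\big[\hat F_t(n^t)-F_t(y^t)\big]\le(L+1)C(\h)+\sum_S\overline W_S+e\eta^2\sum_t\Lambda_t,
\label{eq:two}
\end{equation}
where $\overline W_S=\sum_tW_S^t$ satisfies $\E e^{\overline W_S}\le1$.

For the third sum, note that $F(y)-F(u)=\sum_i(\alpha_i-\chi_i)(d_i-\xi_i)$. By Lemma~\ref{lem:mgf}(c),
\begin{equation}
\eta\sum_t\big[F_t(y^t)-F_t(u^t)\big]=Q+\frac{\eta^2}8\sum_t\Lambda_t
\qquad\text{with }\E e^Q\le1.
\label{eq:three}
\end{equation}

The variable $Z=Q+\sum_S(U_S+\overline W_S)$ is a sum of $4V-1$ terms, each with exponential moment at most one. Convexity gives $\E e^{Z/(4V-1)}\le1$. By Markov's inequality, $Z\le4V\ln(1/\delta)$ with probability at least $1-\delta$. Adding \eqref{eq:one}--\eqref{eq:three} and using $e+1/8\le3$, we find that on this event every team satisfies
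\[
\eta R_T(\h)\le(2L+1)C(\h)+4V\ln(1/\delta)+3\eta^2\sum_t\Lambda_t.
\]
If $R_T(\h)\le0$, the theorem is trivial. Otherwise Lemma~\ref{lem:sur} gives $\sum_t\Lambda_t\le\sum_tr_t(u^t)+KT\le G(\h)+KT$.
\end{proof}

Given bounds $C$ and $G$, put $A=(2L+1)C+4V\ln(1/\delta)$ and $\eta=\sqrt{A/(3(G+KT))}$. With probability at least $1-\delta$, all teams with $C(\h)\le C$ and $G(\h)\le G$ then satisfy
\begin{equation}
R_T(\h)\le2\sqrt{3A(G+KT)}.
\label{eq:tuned}
\end{equation}
If this $\eta$ exceeds one, the right side exceeds $G$ and the bound holds for any algorithm. The choice $G=VT$ is always valid. Integrating the tail bound of Theorem~\ref{thm:main} gives the same bound on the expected maximum regret over these teams, with $\ln(1/\delta)$ replaced by $1$.

\begin{corollary}
\label{cor:cases}
With a suitable prior and learning rate, Algorithm~\ref{alg:main} has the following regret, with high probability and against adaptive adversaries.
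\begin{enumerate}
\item[(i)] Against fixed lists that execute at most $G$ shares, $\Ot(\sqrt{V(G+KT)})$.
\item[(ii)] Against all teams from a class of $N\ge2$ policies, $\Ot(\sqrt{V(V+K)T\ln N})$.
\item[(iii)] Against sequences of lists $\sigma^1,\dots,\sigma^T\in[K]^V$ with $\sum_{t<T}\sum_v\ind(\sigma_v^{t+1}\ne\sigma_v^t)\le P$, $\Ot(\sqrt{(V+P)(V+K)T})$.
\item[(iv)] Against rules that map each volume $v$ to an integral allocation $a(v)$ of $v$ shares, with $a(0)=0$ and $\sum_{v=1}^V\sum_i(a_i(v)-a_i(v-1))^+\le B$, $\Ot(\sqrt{B(V+K)T})$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (i) and (ii), use \eqref{eq:tuned} with a uniform prior. For the other parts, draw a word in $[K]^m$ as follows. Its first letter is uniform, and each later letter is redrawn uniformly with probability $1/m$ and otherwise repeated. A word with $p$ changes has description length at most $\ln(eK)+p\ln(Km)$.

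For (iii), take $m=T$ and let a word recommend its $t$th letter in round $t$. Then $C\le V\ln(eK)+P\ln(KT)$.

For (iv), take $m=V$ and let a word recommend its letter in position $V^t$. We can pass from $a(v-1)$ to $a(v)$ by placing share $v$ and moving $\sum_i(a_i(v)-a_i(v-1))^+-1$ earlier shares. The rule is therefore implemented by a team with at most $B-V$ changes in total, so $C\le V\ln(eK)+(B-V)\ln(KV)$.
\end{proof}

\noindent\textbf{Comparison with \citet{abd}:}
Part (i) with $G=VT$ replaces their $\Ot(V^2(TK)^{2/3})$ by $\Ot(\sqrt{V(V+K)T})$, which matches their lower bound up to logarithmic factors. For $V\gg K$ and low fill rates, it goes below this worst-case rate. Their benchmark is the case of constant policies in (ii), the case $P=0$ in (iii), and the case $B=V$ in (iv). At the other extreme, $B=V(V+1)/2$ covers every allocation rule.

The learning rate depends on the complexity of the benchmark. Against adaptive adversaries this is unavoidable already for switching bandits \citep{mz}. For $V=1$ and an oblivious adversary, \citet{zhang} obtains the rate in (iii) in expectation without knowing $P$. We do not address that question here.

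\subsection{Lower bound and minimax optimality}

The following bound repeats the construction of \citet{acfs} and \citet{abd} on separate intervals.

\begin{theorem}
\label{thm:lower}
Let $m\ge1$, and split the rounds into $\min(m,T)$ intervals whose lengths differ by at most one. For every algorithm with integral allocations there is a fixed sequence of liquidities, with $V^t=V$, on which its expected regret against the best choice of one venue per interval is at least
\[
\frac1{68}\min\left\{VT,\sqrt{mV(V+K)T}\right\}.
\]
\end{theorem}
\begin{proof}
We may assume $m\le T$, since the minimum equals $VT$ for $m\ge T$. Consider an interval of length $\ell$ and condition on the past. Put $k=\min(K,V)$ and $\epsilon=\frac16\min\{1,\sqrt{K/(k\ell)}\}$. Choose a favored venue uniformly. In each round, independently set each liquidity to $V$ or $0$. The value $V$ has probability $1/2+\epsilon$ at the favored venue and $1/2$ elsewhere.

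Let $\P^i$ be the law of the allocations and feedback when $i$ is favored, and $\P^0$ the law when no venue is. Let $X_i=\sum_tu_i^t/(V\ell)$, and let $N_i$ count the rounds of the interval with $u_i^t>0$. Then $\sum_iX_i\le1$ and, by integrality, $\sum_iN_i\le k\ell$. The chain rule gives
\[
\KL(\P^0\|\P^i)=\tfrac12\ln\frac1{1-4\epsilon^2}\;\E^0N_i\le4\epsilon^2\,\E^0N_i.
\]
By the inequalities of Pinsker and Jensen,
\[
\frac1K\sum_i\E^iX_i\le\frac1K+\epsilon\sqrt{\frac{2k\ell}K}\le\frac34.
\]
The expected regret against the favored venue is thus at least $\epsilon V\ell/4$. As $V^2K/k\ge V(V+K)/2$, this is at least $\frac1{34}\min\{V\ell,\sqrt{V(V+K)\ell}\}$. Sum over the intervals, using $\ell\ge T/(2m)$. Some realization of the liquidities attains at least the average regret.
\end{proof}

These comparators are teams from a class of at most $K^m$ policies. Taking $m=\lfloor\ln N/\ln K\rfloor$ shows that, for $N\ge K$, the minimax expected regret over classes of $N$ policies is
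\[
\widetilde\Theta\left(\min\left\{VT,\sqrt{V(V+K)T\ln N}\right\}\right).
\]
Our upper and lower bounds differ by a factor of $O(\sqrt{\ln K\ln(eV)})$, which is independent of $T$ and $N$. The comparators also reassign at most $(m-1)V$ shares. Taking $m=1+\lfloor P/V\rfloor$ shows that Corollary~\ref{cor:cases}(iii), capped at $VT$, is optimal up to logarithmic factors.

\subsection{Lower bound against fractional mixtures}

A \emph{mixture} gives each share $v$ a distribution $p_v$ on $\cH$ and earns the reward of the fractional allocation $y_i=\sum_{v\le V^t}p_v\{h:h(t)=i\}$. Linearized regret has the same maximum over mixtures as over teams. An analysis that passes through it, as that of \citet{abd} does, therefore competes with mixtures too. The next result shows that no such analysis can yield Theorem~\ref{thm:main}.

\begin{theorem}
\label{thm:mix}
Let $K=V=2$ and let $T$ be a power of $8$. There are a class of $2T^{2/3}$ policies and a randomized adaptive adversary against which every algorithm with integral allocations has expected regret at least $T^{2/3}/8$ to the best mixture.
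\end{theorem}
\begin{proof}
Let $V^t=2$, and divide time into $M=T^{2/3}$ blocks of length $\ell=\sqrt M$. Let $H$ be an $M\times M$ Hadamard matrix. In block $b$, policy $(j,\pm)$ recommends venue 1 if $\pm H_{bj}=1$, and venue 2 otherwise.

For $g\in\{0,1\}^M$, the vector $w=H^\top g/(M\ell)$ satisfies $Hw=g/\ell$ and $\|w\|_1\le\sqrt M\|w\|_2\le1$. Hence some distribution $p$ has $p(j,+)-p(j,-)=w_j$ for all $j$. Using $p$ for both shares gives the allocation $(1+g_b/\ell,\,1-g_b/\ell)$ in every block $b$.

The liquidities $s_2^t$ are independent fair bits. Each block is independently \emph{special} with probability $1/4$. In a special block, $s_1^t=2$ up to and including the first round in which the learner plays $(2,0)$, or throughout the block if it never does. In all other rounds $s_1^t=1$.

We measure rewards relative to the allocation $(1,1)$. Let $E_b$ be the event that the learner plays $(2,0)$ in block $b$, and let $X_b$ be the fraction of the block's rounds with $s_2^t=0$. Before the first such play, the feedback does not depend on whether the block is special. That play therefore gains $1/4-1/2$ in expectation. Later plays of $(2,0)$ and all other allocations gain at most zero. So the learner's expected gain in the block is at most $-\P(E_b)/4$.

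In hindsight, set $g_b=1$ exactly when block $b$ is special and $E_b$ fails. The mixture gains $g_bX_b$ in this block. The pair $(E_b,X_b)$ is independent of whether the block is special, so
\[
\E[g_bX_b]=\tfrac14\E\big[X_b\ind(E_b^c)\big]\ge\tfrac14\big(\tfrac12-\P(E_b)\big).
\]
Each of the $M$ blocks thus contributes at least $1/8$ to the expected regret.
\end{proof}

On the same class, Theorem~\ref{thm:main} gives expected regret $O(\sqrt{T\ln T})$ against the best team.

\section{Efficient algorithm for changing lists}
\label{sec:eff}

We now obtain parts (i) and (iii) of Corollary~\ref{cor:cases} in polynomial time. Call a pair $(i,j)\in[K]\times[V]$ a \emph{slot} of depth $j$. A list matches shares to slots, by placing the $j$th share that it sends to venue $i$ in slot $(i,j)$.

The difficulty is that reassigning one share can shift up to $V$ others to new slots. A standard tracking analysis over matchings pays for each shift, which would replace $P$ by $VP$. We avoid this by giving deep slots little weight and grouping them into bands, which change slowly.

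The \emph{band} $(i,k)$ consists of the slots $(i,j)$ with $2^k\le j<2^{k+1}$. Each venue has at most $L$ nonempty bands. For each share $v$ we use two kinds of coordinates:
\begin{itemize}
\item a coordinate $(v,b)$ of weight $1$ for each nonempty band $b$;
\item a coordinate $(v,q)$ of weight $2^{-k}$ for each slot $q$ in a band $(i,k)$.
\end{itemize}
Let $\cA$ be the set of coordinates, so $|\cA|\le2KV^2$, and write $\omega_a$ for the weight of $a\in\cA$. Define
\[
\cZ=\Big\{z\ge0:\ \sum_qz_{v,q}=1,\quad\sum_vz_{v,q}\le1,\quad z_{v,b}=\sum_{q\in b}z_{v,q}\Big\}.
\]
Every $z\in\cZ$ has $\sum_a\omega_az_a\le2V$, and the matching of a list $\sigma$ is a binary point $p(\sigma)\in\cZ$. For a sequence of lists, a \emph{run} of coordinate $a$ is a maximal interval of rounds on which $p_a(\sigma^t)=1$. We give it weight $\omega_a$.

\begin{lemma}
\label{lem:runs}
For a sequence of lists with $P$ reassignments, the total weight $\Gamma$ of all runs is at most $2V+4LP$.
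\end{lemma}
\begin{proof}
The runs that reach round $T$ have total weight at most $2V$. Every other run ends when its coordinate drops from one to zero. Perform the reassignments one at a time. Each affects only two venues.

In these venues every slot loses at most one share, and the slots of a band have total weight at most one. Every band also loses at most one share. In the old venue this is the reassigned share or the band's first share, and in the new venue it is the band's last share. The coordinates that drop thus have total weight at most $2L$ in each of the two venues.
\end{proof}

In round $t$, let $y_i(z)$ be the sum of $z_{v,b}$ over $v\le V^t$ and the bands $b$ of venue $i$. We round $y=y(z^t)$ as in Section~\ref{sec:round} and keep the notation of that section. Let $A_i$ consist of the following coordinates with $v\le V^t$: those of the bands $(i,k)$ with $2^k>f_i$, and those of the slots deeper than $f_i$ in the other bands of venue $i$. Then $m_i(z)=\sum_{a\in A_i}z_a$ is the mass that the first $V^t$ shares place in venue $i$ at depths greater than $f_i$. Write $m_i=m_i(z^t)$. Since each slot holds mass at most one and lists fill slots in order,
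\begin{equation}
m_i\ge d_i,\qquad m_i(p(\sigma))=\big(y_i(p(\sigma))-f_i\big)^+,\qquad
1/\omega_a\le f_i+1\ \text{ for }a\in A_i.
\label{eq:bands}
\end{equation}
Set $\tilde\beta_i=\xi_i\chi_i/(m_i+\gamma_i)\le\beta_i$, and define vectors $c$ and $\bar c$ through the linear forms
\[
\ip cz=\sum_i\big[\alpha_iy_i(z)-\tilde\beta_im_i(z)\big],\qquad
\ip{\bar c}z=\sum_i\big[\alpha_iy_i(z)-\chi_im_i(z)\big]
\]
on $\mathbb R^{\cA}$. With $\varepsilon=\eta/|\cA|$, we use the Bregman divergence
\[
D_\omega(z,z')=\sum_a\omega_a\Big[(z_a+\varepsilon)\ln\frac{z_a+\varepsilon}{z_a'+\varepsilon}-z_a+z_a'\Big].
\]

\begin{algorithm}[htb]
\begin{algorithmic}
\STATE \textbf{Input:} learning rate $\eta\in(0,1]$ and horizon $T$.
\STATE Choose any $z^1\in\cZ$.
\FOR{$t=1,\dots,T$}
\STATE Observe $V^t$, round $y(z^t)$, play the result $u^t$, and form $c^t$.
\STATE Let $J(z)=\eta\ip{c^t}z-D_\omega(z,z^t)$.
\STATE Find $z^{t+1}\in\cZ$ with $\ip{\nabla J(z^{t+1})}{p-z^{t+1}}\le\eta/T$ for all $p\in\cZ$.
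\ENDFOR
\end{algorithmic}
\caption{Mirror ascent over slots and bands}
\label{alg:eff}
\end{algorithm}

The last step asks for a Frank--Wolfe gap of at most $\eta/T$. For a concave objective whose gradient is $M$-Lipschitz on a compact convex set of diameter $\Delta$, one of the first $k$ Frank--Wolfe iterates has gap $O(M\Delta^2/k)$ \citep{jaggi}. Here $M\le1/\varepsilon$ and $\Delta^2\le|\cA|$, and each iteration solves an assignment problem. A round therefore takes time polynomial in $K$, $V$, $T$ and $1/\eta$.

\begin{theorem}
\label{thm:eff}
Let $\delta\in(0,1)$ and $\lambda=\ln(4KV^2T^2/(\eta\delta))$. Against any adaptive adversary, the following holds with probability at least $1-\delta$. For every sequence of lists, with $P$ reassignments and executed volume $G$, the regret of Algorithm~\ref{alg:eff} is at most
\[
\frac{11\lambda(V+LP)}\eta+7\eta(G+KT).
\]
Tuning $\eta$ to given bounds on $P$ and $G$ yields regret $\Ot(\sqrt{(V+P)(G+KT)})$.
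\end{theorem}
\begin{proof}
Write $p^t=p(\sigma^t)$, $Y=\sum_i\gamma_i\tilde\beta_i$ and $X=\sum_i\alpha_i(d_i-\xi_i)$. Since $\xi_i\chi_i=\tilde\beta_i(m_i+\gamma_i)$, we have $F(u)=\ip c{z^t}-Y-X$. By \eqref{eq:bands}, the surrogate reward of $\sigma^t$ is $\ip{\bar c}{p^t}$. Lemma~\ref{lem:sur} thus bounds the regret by
\begin{equation}
\sum_t\Big[\ip{c^t}{p^t-z^t}+\ip{\bar c^t-c^t}{p^t}+Y_t+X_t\Big].
\label{eq:split}
\end{equation}

We start with the first term. Put $\theta_a=\eta c_a/\omega_a$. Only band coordinates can have $c_a>0$, so $\theta_a\le1$ and $e^{\theta_a}-1-\theta_a\le\theta_a^2$. Maximizing each coordinate separately over $z_a>-\varepsilon$ gives, for all $z\in\cZ$,
\begin{align*}
\eta\ip c{z-z^t}-D_\omega(z,z^t)
&\le\sum_a\omega_a(z_a^t+\varepsilon)(e^{\theta_a}-1-\theta_a)
\le\eta^2\sum_a(z_a^t+\varepsilon)\frac{c_a^2}{\omega_a}\\
&\le\eta^2\sum_i\big[\alpha_i(y_i+\eta)+(f_i+1)\tilde\beta_i^2(m_i+\eta)\big]
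\le2\eta^2\Lambda+\eta Y.
\end{align*}
The second line uses $(\alpha_i-\tilde\beta_i)^2\le\alpha_i+\tilde\beta_i^2$, then \eqref{eq:bands}, and finally $\tilde\beta_i(m_i+\eta)\le1$. Together with the three-point identity and the condition on $z^{t+1}$, this gives
\[
\ip{c^t}{p^t-z^t}\le\frac{D_\omega(p^t,z^t)-D_\omega(p^t,z^{t+1})}\eta+2\eta\Lambda_t+Y_t+\frac1T.
\]
The numerators sum to
\[
\sum_a\omega_a\sum_t\Big[(p_a^t+\varepsilon)\ln\frac{z_a^{t+1}+\varepsilon}{z_a^t+\varepsilon}+z_a^t-z_a^{t+1}\Big]\le\lambda\Gamma+\lambda+2V,
\]
because on any interval the logarithms telescope to at most $\ln(1+1/\varepsilon)\le\lambda$, and $\varepsilon|\cA|\le1$.

For the other terms we use three kinds of inequalities. Each fails with probability at most $e^{-\lambda}$, by Markov's inequality for the stated exponential moment.
\begin{enumerate}
\item For a coordinate $a$ and an interval $I$, $\sum_{t\in I}(\bar c_a^t-c_a^t)\le\omega_a\lambda/\eta$. If $a$ belongs to venue $i$, the summand is at most $(\beta_i-\chi_i)\ind(a\in A_i)$. By \eqref{eq:bands}, Lemma~\ref{lem:mgf}(a) applies with $x_i=\ind(a\in A_i)/\omega_a$.
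\item $\sum_tY_t\le V\lambda+2\eta\sum_t\Lambda_t$. Here $0\le Y\le\sum_i\xi_i\le V$ and $\E_tY\le\eta\Lambda$, so $\E_te^{Y/V}\le e^{2\eta\Lambda/V}$.
\item $\sum_tX_t\le\lambda/\eta+\eta\sum_t\Lambda_t/8$, by Lemma~\ref{lem:mgf}(c).
\end{enumerate}
There are at most $|\cA|T^2+2\le4KV^2T^2$ of these inequalities, so all hold with probability at least $1-\delta$. None of them involves the comparator. Applying the first to each run gives $\sum_t\ip{\bar c^t-c^t}{p^t}\le\lambda\Gamma/\eta$. Hence \eqref{eq:split} is at most
\[
\frac{2V+2\lambda(\Gamma+1)}\eta+2V\lambda+1+7\eta\sum_t\Lambda_t
\le\frac{11\lambda(V+LP)}\eta+7\eta\sum_t\Lambda_t,
\]
by Lemma~\ref{lem:runs} and $\eta\le1\le\lambda$. As before, $\sum_t\Lambda_t\le G+KT$ whenever the regret is positive.

For the last claim, take $\eta=\sqrt{(V+LP)/(G+KT)}$. If this exceeds one, the trivial bound $G$ suffices.
\end{proof}

For $G=VT$, Theorem~\ref{thm:lower} shows that this rate, capped at $VT$, is optimal up to logarithmic factors. We leave open whether the rate of Theorem~\ref{thm:main} can be attained for a general class in time polynomial in $N$ and $V$.

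\begin{small}
\begin{thebibliography}{99}

\bibitem[Agarwal et~al.(2010)]{abd}
A.~Agarwal, P.~Bartlett and M.~Dama. Optimal allocation strategies for the dark pool problem. \emph{AISTATS}, 2010. arXiv:1003.2245.

\bibitem[Asadi and Abbe(2020)]{asadi}
A.~R. Asadi and E.~Abbe. Chaining meets chain rule: Multilevel entropic regularization and training of neural networks. \emph{JMLR}, 21, 2020.

\bibitem[Audibert et~al.(2014)]{abl}
J.-Y. Audibert, S.~Bubeck and G.~Lugosi. Regret in online combinatorial optimization. \emph{Mathematics of Operations Research}, 39(1), 2014.

\bibitem[Auer et~al.(2002)]{acfs}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund and R.~E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1), 2002.

\bibitem[Bernasconi et~al.(2022)]{bernasconi}
M.~Bernasconi, S.~Martino, E.~Vittori, F.~Trov\`o and M.~Restelli. Dark-pool smart order routing: A combinatorial multi-armed bandit approach. \emph{ICAIF}, 2022.

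\bibitem[Bubeck et~al.(2018)]{bcllm}
S.~Bubeck, M.~B. Cohen, J.~R. Lee, Y.~T. Lee and A.~Madry. $k$-server via multiscale entropic regularization. \emph{STOC}, 2018.

\bibitem[Ganchev et~al.(2009)]{gknv}
K.~Ganchev, M.~Kearns, Y.~Nevmyvaka and J.~Wortman Vaughan. Censored exploration and the dark pool problem. \emph{UAI}, 2009.

\bibitem[Helmbold and Warmuth(2009)]{helmbold}
D.~P. Helmbold and M.~K. Warmuth. Learning permutations with exponential weights. \emph{JMLR}, 10, 2009.

\bibitem[Herbster and Warmuth(2001)]{herbster}
M.~Herbster and M.~K. Warmuth. Tracking the best linear predictor. \emph{JMLR}, 1, 2001.

\bibitem[Jaggi(2013)]{jaggi}
M.~Jaggi. Revisiting Frank--Wolfe: Projection-free sparse convex optimization. \emph{ICML}, 2013.

\bibitem[Kale et~al.(2010)]{krs}
S.~Kale, L.~Reyzin and R.~E. Schapire. Non-stochastic bandit slate problems. \emph{NIPS}, 2010.

\bibitem[Koc\'ak et~al.(2014)]{knvm}
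T.~Koc\'ak, G.~Neu, M.~Valko and R.~Munos. Efficient learning by implicit exploration in bandit problems with side observations. \emph{NIPS}, 2014.

\bibitem[Laruelle et~al.(2009)]{llp}
S.~Laruelle, C.-A. Lehalle and G.~Pag\`es. Optimal split of orders across liquidity pools: A stochastic algorithm approach. arXiv:0910.1166, 2009.

\bibitem[Lugosi et~al.(2017)]{lmn}
G.~Lugosi, M.~G. Markakis and G.~Neu. On the hardness of inventory management with censored demand data. arXiv preprint, 2017.

\bibitem[Marinov and Zimmert(2021)]{mz}
T.~Marinov and J.~Zimmert. The Pareto frontier of model selection for general contextual bandits. \emph{NeurIPS}, 2021. arXiv:2110.13282.

\bibitem[Neu(2015)]{neu}
G.~Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. \emph{NIPS}, 2015.

\bibitem[Seldin et~al.(2012)]{seldin}
Y.~Seldin, F.~Laviolette, N.~Cesa-Bianchi, J.~Shawe-Taylor and P.~Auer. PAC-Bayesian inequalities for martingales. \emph{IEEE Transactions on Information Theory}, 58(12), 2012.

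\bibitem[Srinivasan(2001)]{srinivasan}
A.~Srinivasan. Distributions on level-sets with applications to approximation algorithms. \emph{FOCS}, 2001.

\bibitem[Zhang(2026)]{zhang}
M.~Zhang. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547, 2026.

\end{thebibliography}
\end{small}
\end{document}
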